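# The Influence of Randomness and Observation on Memoryless Real-Time Search in Eulerian Domains

Claude

*Autonomous unpublished manuscript*

**Keywords:** Eulerian and undirected state spaces; randomized real-time search (edge counting, min-LRTA\*, BETA); memoryless agents; lower bounds.

## Abstract

Koenig and Simmons showed that edge counting and min-LRTA\* need $\Theta(n^3)$ action executions in the worst Eulerian state spaces with $n$ states and $e\le n^2$ actions. Their only faster algorithm with minimal lookahead, BETA, carries a memory from state to state. We study how far the cubic bound can be improved by randomized algorithms that store values at states but carry no memory.

If such an algorithm never reads the values of other states, then it needs $\Omega(n^3)$ expected action executions in some undirected state spaces. On lines of unknown length, edge counting with random tie breaking even has the best possible leading constant. The class-wide lower bounds that we know of covered only deterministic algorithms.

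Suppose instead that the algorithm may read the values of the successor state after it has committed to an action, as min-LRTA\* does, and knows a polynomial upper bound on $n$. Then $O(n^2\log^2 n)$ expected action executions suffice in every Eulerian state space, with values of $O(\log^2 n)$ bits. This is optimal up to the logarithmic factors.

Finally, if parallel actions are allowed and $n\le e=o(n^2)$, then no memoryless algorithm with constant lookahead matches the $O(e)$ bound of BETA, even in expectation.

## 1 Introduction

A real-time search algorithm [Korf, 1990] walks through a state space and chooses each action from values that it has stored nearby. [Koenig and Simmons, 1996a] placed several uninformed algorithms of this kind in a common skeleton and compared them in Eulerian state spaces. Edge counting needs at most $eg-g^2$ action executions there, where $g$ is the goal distance of the start state. Both it and min-LRTA\* can need $\Theta(n^3)$ action executions. BETA, which goes back to [Hierholzer, 1873] and [Deng and Papadimitriou, 1990], needs at most $2e$.

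The skeleton offers three resources that edge counting does not need:

- coin flips, which random walks use;
- a look at the values of the successor state after an action has been chosen, which min-LRTA\* uses; and
- a memory that travels with the algorithm, which BETA uses.

Of these examples, only the one with memory is faster than cubic. We ask whether this is a property of the examples or of the resources. We show that coin flips alone cannot improve on the cubic bound. Together with the look at the successor state, they reduce it to nearly quadratic. Memory still gives a polynomial advantage in sparser state spaces.

The closest earlier result is by [Menc *et al.*, 2017]. They consider *deterministic* agents that carry no memory and read only the storage of their current state. These need $g^2$ moves on a line of length $g$ and $\Omega(n^3)$ moves in some undirected graphs. Their adversary fixes one state of the line after another, using its knowledge of what the agent will do there. Section 5.3 shows that this argument does not carry over to coin flips: in a slightly richer model it still applies, although a randomized agent crosses the line in linear time. [Chen *et al.*, 2009] prove a quadratic lower bound for randomized memoryless routing, but their agents store nothing at the states.

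On the algorithmic side, [Bhatt *et al.*, 2002] traverse Eulerian graphs in $O(e)$ moves with a finite-state robot, which carries a small memory. Other fast methods inspect all neighbors *before* they choose an action. Examples are LRTA\* with lookahead one and, for undirected graphs, the walks analyzed by [David and Feige, 2016] and the agents of [Böckenhauer *et al.*, 2023]. Our algorithm has to execute an action every time it wants to learn something about its successor state.

## 2 Notation

We follow the notation of [Koenig and Simmons, 1996a]. A state space has $n$ states and $e\le n^2$ actions. The actions of state $s$ form the set $A(s)$, and action $a\in A(s)$ leads to $succ(s,a)$. Several actions of a state may have the same successor, in which case we call them *parallel*. The goal distance $gd(s)$ is finite for every state, and the start state is not a goal state.

A state space is *Eulerian* if equally many actions enter and leave each state. It is *undirected* if its actions come in opposite pairs. A connected Eulerian graph is strongly connected.

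The actions of each state are listed in a fixed order. This order is part of the state space and need not say anything about where the actions lead.

## 3 The Performance Measure

We count action executions until a goal state is reached and take the expectation over the coin flips of the algorithm. The state space is fixed before the coins are flipped. Our lower bounds average over a distribution of state spaces and thus hold for at least one of them.

An algorithm may be told an upper bound on the number of states. Our lower bounds permit this, except for Theorem 1(b), which compares one algorithm across lines of all lengths.

## 4 Memoryless Real-Time Search Algorithms

Each action has a value $V(s,a)$, initially zero. A *memoryless* algorithm repeats the following steps until its current state $s$ is a goal state.

1. **Action selection:** choose $a\in A(s)$ from the list of values of $s$.
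2. **Value update:** compute a new $V(s,a)$ from the old one and the list of values of $succ(s,a)$.
3. **Action execution:** move to $succ(s,a)$.

The same rules are used in every state, and the first two steps may flip fresh coins. This is the skeleton of [Koenig and Simmons, 1996a] without its variable *memory*.

A memoryless algorithm is *blind* if its value update step does not read the values of the successor state. Random walks and edge counting, which always executes a least executed action, are blind. Min-LRTA\* is memoryless but not blind.

Our lower bounds allow values of any size and any amount of computation. In their proofs, we give each state its own sequence of coin flips in advance.

## 5 Blind Search Algorithms

Once the coins of a state are fixed, so is the sequence of list positions that a blind algorithm chooses on its successive visits to that state. These sequences are independent for different states. Their distribution depends only on the number of actions of the state.

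### 5.1 Linear State Spaces

The *line of length $g$* is the undirected path with states $0,1,\dots,g$, goal state $0$ and start state $g$. Here $e=2g$, so the bound of Koenig and Simmons for edge counting is $g^2$. We list the two actions of each inner state in an independent, uniformly random order. Let $T_g$ be the resulting expected number of action executions.

**Theorem 1** *The following statements hold on lines.*

*(a) Every blind algorithm has $T_g\ge 4g^2/9$ for all $g$.*

*(b) Every blind algorithm that does not depend on $g$ satisfies, for all $0<y<1$,*
$$\sum_{g\ge1}y^g\,T_g\ \ge\ \sum_{g\ge1}y^g\,\frac{g(g-1)}2 .$$
*It has $T_g\ge g(g-1)/2-1$ for infinitely many $g$.*

*(c) Edge counting with uniformly random tie breaking has $T_g=g(g+1)/2$.*

Thus, randomization improves the deterministic bound on lines by a factor of two, and no blind algorithm does better on all long lines.

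The proof counts edge crossings backward from the goal, a device familiar from [Kesten *et al.*, 1975]. We set it up in a form that also serves Section 7.

Fix a *cap* $M\in\{2,3,\dots\}\cup\{\infty\}$. A *word* is a sequence of the letters F (forward) and B (backward). It is infinite if $M=\infty$ and contains exactly $M$ copies of each letter otherwise. For finite $x$ with $1\le x\le M$, let $\beta(x)$ be the number of B's before the $x$th F, or $\infty$ if there is no $x$th F. Let $\beta(\infty)=\infty$. The *mirror* of a word exchanges the two letters, and we write $\beta^*$ for its function. A random word is *symmetric* if it has the same distribution as its mirror.

Take independent copies of a symmetric random word, with functions $\beta_1,\beta_2,\dots$, and define
$$X_0=1,\qquad X_i=\min\{M,\ 1+\beta_i(X_{i-1})\},\qquad c(i,j)=\sum_{x<M}P(X_i=x)\,P(X_j=x). \tag{1}$$

**Lemma 1** *For every $m\ge0$,*
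$$\sum_{i+j=m}c(i,j)\le 1+mp^2,$$
*where $p=0$ if $M=\infty$, and $p=\max_{i\le m}P(X_i=M)$ otherwise.*

Thus, the distributions of the $X_i$ cannot overlap much, which forces them toward large values. The first step of the proof is a duality between a word and its mirror, of the kind used by [Siegmund, 1976] and, for excited random walks, by [Amir *et al.*, 2016].

> **Proof:** Let $u(i,j)$ be the probability that $X_i$ exceeds an independent copy of $X_j$. Let $j\ge1$. Draw $x$ like $X_i$, $y$ like $X_{j-1}$, and a word, all independently. Put
> $$x^+=\min\{M,1+\beta(x)\},\qquad y^+=\min\{M,1+\beta^*(y)\}.$$
> Then $x$ and $y^+$ are independent and distributed like $X_i$ and $X_j$. Likewise, $x^+$ and $y$ are independent and distributed like $X_{i+1}$ and $X_{j-1}$.
>
> The event "$y^+\le x$ and $y^+<M$" has probability $u(i,j)+c(i,j)$. On this event, $y$ is finite and fewer than $x$ F's precede the $y$th B. Hence $\beta(x)\ge y$. It follows that either $x^+>y$, or $M$ is finite and $x^+=y=M$. For $i+j=m$ this gives
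> $$c(i,j)\le u(i+1,j-1)-u(i,j)+p^2 .$$
> Also $c(m,0)\le1-u(m,0)$. The sum of these $m+1$ inequalities telescopes. ■

> **Proof of Theorem 1:** Write the choices of inner state $i$ as a word, with F for the action that leads to $i-1$. The words are independent and identically distributed, and the random action orders make them symmetric. We use (1) with $M=\infty$.
>
> Suppose that the goal is reached. The algorithm has then moved once from $1$ to $0$. It has moved from $i+1$ to $i$ once more often than from $i$ to $i+1$, and its last move from $i$ went forward. By induction, it has moved exactly $X_i$ times from $i+1$ to $i$. The number of action executions is therefore
> $$\sum_{i<g}W_i,\qquad\text{where } W_i=2X_i-1. \tag{2}$$
> If the goal is never reached, then (2) is trivially a lower bound. Hence $T_g\ge S_g:=\sum_{i<g}E[W_i]$.
>
> (a) We show that $S_g\ge4g^2/9$, and may assume that $S_g$ is finite. Let $\Gamma(x)=\sum_{i<g}P(X_i=x)$. Then $\sum_x\Gamma(x)=g$, and Lemma 1 gives
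> $$\sum_x\Gamma(x)^2=\sum_{i,j<g}c(i,j)\le2g.$$
> For $R>0$, convexity gives
> $$\sum_{x\ge1}\max\{R-2x+1,0\}^2\le\int_0^{R/2}(R-2v)^2\,dv=R^3/6 .$$
> By the Cauchy–Schwarz inequality,
> $$S_g=Rg-\sum_x(R-2x+1)\,\Gamma(x)\ \ge\ Rg-\sqrt{gR^3/3}.$$
> For $R=4g/3$, the right-hand side is $4g^2/9$.
>
> (b) If some $E[W_i]$ is infinite, then so is $T_g$ for every $g>i$. Assume otherwise. Let $z=\sqrt y$ and $\Gamma_z(x)=\sum_iz^iP(X_i=x)$. Lemma 1 gives $\sum_x\Gamma_z(x)^2\le1/(1-z)$. By the Cauchy–Schwarz inequality and $1+z+z^2+z^3\ge4z^2$,
> $$\sum_iE\big[z^{\,i+W_i}\big]=\sum_x\Gamma_z(x)\,z^{2x-1}\le\sqrt{\frac1{1-z}\cdot\frac{z^2}{1-z^4}}\le\frac1{2(1-z)}\le\sum_iz^{2i}.$$
> On the other hand, convexity gives $z^{\,i+W_i}\ge z^{2i}\big(1+(W_i-i)\ln z\big)$. Since $\ln z<0$, we obtain
> $$\sum_iy^iE[W_i]\ge\sum_iy^i\,i .$$
> Multiplication by $y/(1-y)$ yields $\sum_gy^gS_g\ge\sum_gy^g\,g(g-1)/2$, which implies the first claim. If $S_g<g(g-1)/2-1$ held for all large $g$, then $\sum_gy^g\,(S_g-g(g-1)/2)$ would be negative for $y$ close to one. This proves the second claim.
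>
> (c) Edge counting reaches the goal, and its word consists of pairs FB and BF, each with probability one half. Thus $X_i-X_{i-1}$ is $0$ or $1$ with equal probability. Hence $E[W_i]=i+1$, and (2) gives the result. ■

### 5.2 Undirected State Spaces

We now make every return from the line expensive. The construction adapts the clique with pendant vertices of [Menc *et al.*, 2017].

**Theorem 2** *Let $n$ be sufficiently large and $n\le e\le n^2$. Every blind algorithm needs $\Omega(en)$ expected action executions in some undirected state space with at most $n$ states, at most $e$ actions, and no parallel actions. The constant does not depend on the algorithm.*

Edge counting never needs more than $en$ action executions in Eulerian state spaces [Koenig and Simmons, 1996a, Theorem 9]. It is thus optimal among randomized blind algorithms up to a constant factor, at every density.

> **Proof:** Let $m=\lfloor n/12\rfloor$ and $k=\max\{1,\lfloor e/(30n)\rfloor\}$, so that $2k<m$. Arrange $m$ *ring states* on a circle and join each to the $k$ nearest ones on either side. Attach a leaf to each ring state, which then has $D=2k+1$ actions. The start state is a ring state. We call this the *base space*. It has no goal state.
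>
> Consider the variables $X_i$ of the algorithm on lines. Since $S_m\ge4m^2/9$, there is a $q<m$ with $E[X_q]\ge2m/9$. Choose a ring state $J$ uniformly at random and replace its leaf by a path of $q$ inner states followed by the goal state. List the actions of all states in independent random orders. The result has at most $3m\le n$ states and $(2k+4)m\le e$ actions.
>
> Call the action from $J$ into the path the *exit*. As in the proof of Theorem 1, reaching the goal takes $X_q$ executions of the exit. Here $X_q$ depends only on the coins and action orders of the path. If $X_q=\infty$, the goal is never reached. Otherwise, condition on $X_q=x$ and let $R=\lfloor mDx/16\rfloor$.
>
> Every excursion into the path that returns to the ring does so at $J$. Since the algorithm is blind, it therefore makes the same sequence of choices at ring states as in the base space, for as long as it makes any. Consider the first $R$ such choices in the base space. They do not depend on $J$. By Markov's inequality, more than $4R/m$ of them are made at $J$ with probability at most $1/4$.
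>
> The exit has a uniformly random position in the list of $J$. The expected number of times that it occurs among the first $\lfloor4R/m\rfloor$ choices of $J$ is thus at most $4R/(mD)\le x/4$. It occurs there at least $x$ times with probability at most $1/4$.
>
> Hence, with probability at least $1/2$, the algorithm needs at least $R+1\ge mDx/16$ action executions. Its expected number of action executions is at least $mD\,E[X_q]/32\ge m^2D/144=\Omega(en)$. ■

### 5.3 A Line with Landmarks

Theorem 1 relies on the fact that all inner states draw their words from the same distribution. The deterministic lower bound does not. The following example separates the two.

**Theorem 3** *Suppose that a blind algorithm can also observe $i\bmod3$ in state $i$ of the line. Every deterministic algorithm still needs at least $g^2$ action executions for some action orders. There is a randomized algorithm that needs $O(g)$ expected action executions for all action orders.*

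> **Proof:** For every word and every $x$, we have $\beta(x)\ge x$ or $\beta^*(x)\ge x$. Against a deterministic algorithm, we can thus choose the action orders of states $1,2,\dots$ in turn so that $X_i\ge i+1$. Then (2) is at least $g^2$. This is the argument of [Menc *et al.*, 2017].
>
> The randomized algorithm works in blocks. In a block of size $b$, a state picks one of its two actions at random, chooses it $b$ times, and then chooses the other one $b$ times. The first block of state $i$ has the size $b\in\{1,2,3\}$ with $b\equiv i\pmod3$. All later blocks have size three. Every word contains both letters infinitely often, so the goal is reached and (2) is exact.
>
> For positive $x\equiv i\pmod3$, the number $\beta_i(x)$ is $x$ or $\max\{x-3,0\}$ with equal probability. Let $Z_0=1$. Let $Z_i=Z_{i-1}-2$ if $Z_{i-1}\ge3$ and $\beta_i(Z_{i-1})<Z_{i-1}$, and let $Z_i=Z_{i-1}+1$ otherwise. By induction, $Z_i\equiv i+1\pmod3$ and $X_i\le Z_i$. Since $(1.2+1.2^{-2})/2<0.95$,
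> $$E\big[1.2^{Z_i}\big]\le0.95\,E\big[1.2^{Z_{i-1}}\big]+1.2^3 .$$
> Thus $E[X_i]$ is bounded by a constant. ■

## 6 Search Algorithms that Observe the Successor State

Min-LRTA\* can spend on the order of $n$ action executions for each action of the state space. Our algorithm, *pruned min-LRTA\**, first executes each action once, which is cheap in Eulerian state spaces. It uses that one observation to decide whether the action is redundant, and runs min-LRTA\* on the actions that remain.

Each action draws a random token when it is first executed, and each state inherits the tokens of the successor states that it observes. Two states with a common token can already reach each other, so a new action between them is redundant. To keep the values small, a state retains only its tokens of highest rank, as in the sketches of [Flajolet and Martin, 1985] and [Cohen, 1997].

### 6.1 Pruned Min-LRTA\*

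The algorithm is given a number $N\ge n$. Let $\tau=\lceil6\log_2N\rceil$. A *token* consists of a uniformly random $\tau$-bit *identifier* and a *rank* $\min\{\rho,\tau\}$, where $P(\rho=j)=2^{-j}$ for $j\ge1$.

A *summary* is one of the symbols $\bot$ and $\top$, or a pair of a rank and a non-empty set of at most $\tau$ identifiers. We regard a token as a summary with one identifier. The *join* $\vee$ of two summaries is defined as follows:

- Joining with $\bot$ changes nothing, and joining with $\top$ gives $\top$.
- The join of two pairs of different ranks is the pair of higher rank.
- Two pairs of equal rank are joined by uniting their sets. If the union has more than $\tau$ elements, the join *overflows* and the result is $\top$.

The value of an executed action $a$ encodes a triple $(token(a),seen(a),Q(a))$. The following quantities can be computed from the list of values of a state $s$.

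- The summary $\sigma(s)$ is found by starting with $\sigma=\bot$ and setting $\sigma:=(\sigma\vee seen(a))\vee token(a)$ for each executed action $a$, in list order.
- Action $a$ is *dropped* if $\sigma=seen(a)\ne\bot$ just before its turn in this computation. Otherwise it is *kept*.
- The *cost* of $a$ is $Q(a)$ if it is kept and $\max\{Q(a),N\}$ if it is dropped.
- State $s$ is *open* if it has an unexecuted action. We let $h(s)=0$ if $s$ is open. Otherwise $h(s)$ is the smallest cost of its actions.

| Pruned min-LRTA\* | if $s$ is open | if $s$ is not open |
|---|---|---|
| action selection step | $a:=$ the first unexecuted action | $a:=$ an action of smallest cost |
| value update step | draw $token(a)$; $seen(a):=\sigma(succ(s,a))$; $Q(a):=0$ | $Q(a):=1+h(succ(s,a))$ |

The actions of a state are first executed in list order. Thus an action from $s$ to $u$ is dropped exactly if $\sigma(s)=\sigma(u)\neq\bot$ just before its first execution.

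### 6.2 Its Complexity

**Theorem 4** *Consider any Eulerian state space with $n\le N$ states and $e\le n^2$ actions.*

*(a) Pruned min-LRTA\* is memoryless, uses values of $O(\log^2N)$ bits, and always reaches a goal state. It needs $O(n^2\log^2N)$ expected action executions.*

*(b) A memoryless variant with values of unrestricted size needs $O(n^2\log n)$ expected action executions.*

The proof is in the appendix. A potential argument shows that at most $O(n\tau^2)$ actions are kept, whatever the coin flips are.

The main difficulty is that the tokens influence the route of the algorithm. The tokens that a state inherits are therefore not a random sample, and we cannot rule out overflows. We show instead that, with high probability, they occur only in states that can already return to the start state. All such states can reach each other, so they can safely share the summary $\top$.

## 7 Sparse State Spaces and Larger Lookaheads

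Theorem 4 comes within logarithmic factors of the $2e$ bound of BETA if $e=\Theta(n^2)$. We now show that this is impossible for $e=n^\alpha$ with any fixed $1\le\alpha<2$.

The result holds for a larger class of algorithms. A memoryless algorithm has *lookahead $\ell$* if both its selection step and its update step may read the values of all states within $\ell$ actions of the current state. It still writes only to the current state. This class includes node counting and LRTA\* with lookahead one.

**Theorem 5** *Fix $\ell\ge1$. Let $n$ be sufficiently large and $n\le e\le n^2$. Every memoryless algorithm with lookahead $\ell$ needs*
$$\Omega\Big(e\cdot\min\big\{n^{2/5},\ (n^2/e)^{2/3}\big\}\Big)$$
*expected action executions in some Eulerian state space with at most $n$ states and at most $e$ actions, some of which may be parallel. For $e=n$, the bound is $\Omega(n^{7/5})$, no actions are parallel, and each state has at most two actions.*

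For $e=n^2$, the bound is $\Omega(n^2)$. Theorem 4 is thus optimal up to its logarithmic factors.

The idea is that information travels backward by at most $\ell$ states each time a path is traversed. Long paths therefore keep an algorithm blind for a while. For a finite cap $M$, let $L=2M\ell$. A *corridor* is a directed path of states $c_1,\dots,c_L$, each of which has exactly one entering and one leaving action.

**Lemma 2** *If a corridor has been traversed $i<2M$ times, then everything that can be read of it from outside is determined by $i$ and the coins of its states.*

> **Proof:** We claim that after $i$ traversals the values of $c_1,\dots,c_{L-i\ell}$ are determined in this way. This holds for $i=0$. During the next traversal, a state $c_j$ with $j\le L-(i+1)\ell$ reads only $c_j,\dots,c_{j+\ell}$, whose values are still those after $i$ traversals. This proves the claim. From outside, only $c_1,\dots,c_\ell$ can be read, and $L-i\ell\ge\ell$. ■

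**Lemma 3** *Let $r\ge2$ be an integer and $M=\lceil r^{3/2}\rceil$. For every symmetric random word with cap $M$, there are $1\le q<32r$ and $x\le M$ with $x\,P(X_q\ge x)\ge r/4$.*

> **Proof:** Let $k=16r$ and $p=\max_{i<2k}P(X_i=M)$. If $p>1/(4\sqrt r)$, take $x=M$ and a $q$ that attains the maximum.
>
> Otherwise, let $\Gamma(v)=\sum_{i<k}P(X_i=v)$. Summing Lemma 1 over $m\le2k-2$ gives $\sum_{v<M}\Gamma(v)^2\le2k+2k^2p^2$. Since $r<M$,
> $$\sum_{v\le r}\Gamma(v)\le\sqrt{r\,(2k+2k^2p^2)}\le k/2 .$$
> Hence $P(X_q>r)\ge1/2$ for some $q<k$, and we take $x=r$. In both cases $q\ge1$, because $X_0=1$. ■

> **Proof of Theorem 5:** Let $\gamma=1/(40\ell)$ and
> $$\Delta=\min\big\{\lfloor e/n\rfloor,\ \lfloor(\gamma/2)^{3/2}n\rfloor\big\},\qquad r=\big\lfloor\gamma\min\{n^{2/5},(n/\Delta)^{2/3}\}\big\rfloor,\qquad m=\lfloor n/2\rfloor .$$
> For large $n$, we have $\Delta=\Theta(e/n)$ and $r\ge2$. Let $M=\lceil r^{3/2}\rceil$.
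>
> *Hubs.* A *hub* is a state with two actions, each of which leads into its own corridor. One corridor is called forward and the other backward, and the two actions are listed in random order. By Lemma 2, the list positions of the first $2M-1$ choices of a hub are determined by the coins of the hub and its two corridors, wherever the corridors lead.
>
> Write these choices as letters F and B until one letter has occurred $M$ times. Then append the other letter until it has occurred $M$ times as well. The result is a symmetric random word with cap $M$, and different hubs give independent copies. Choose $q$ and $x$ for this word by Lemma 3.
>
> *The state space.* The *base space* has states $t_0,\dots,t_m$, with $\Delta$ parallel actions from each of them to the next. The start state is $t_0$. From $t_m$, there are $\Delta$ corridors that lead back to $t_0$.
>
> Choose one of these corridors, $J$, uniformly at random. Add hubs $1,\dots,q$ and a goal state, and let $J$ lead to hub $q$ instead of $t_0$. The forward corridor of hub $i$ leads to hub $i-1$, or to the goal state if $i=1$. Its backward corridor leads to hub $i+1$, or to $t_0$ if $i=q$. The goal state has one action, which leads to hub $1$.
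>
> This state space is Eulerian and strongly connected. Since $L+1\le6\ell r^{3/2}$,
> $$(\Delta+2q)(L+1)\le\big(6\ell\gamma^{3/2}+384\,\ell\gamma^{5/2}\big)\,n\le n/10 .$$
> There are thus at most $m+2+n/10\le n$ states and at most $\Delta m+1+n/10\le e$ actions.
>
> *Reaching the goal takes at least $X_q$ traversals of $J$.* Suppose that the goal is reached. Let $Y_0=1$, and let $Y_i$ count the arrivals at hub $i$ from hub $i+1$, or from $J$ if $i=q$. As on the line, $Y_i-1$ is the number of backward choices of hub $i$ before its $Y_{i-1}$th forward choice.
>
> For $v\le M$, the hub makes at least $\beta_i(v)$ backward choices before its $v$th forward choice. Indeed, either the $v$th F of its word is an actual choice, or the hub makes $M$ backward choices first. By induction, $Y_i\ge X_i$.
>
> *Traversals of $J$ are rare.* Let $R=\lfloor\Delta x/2\rfloor$. Consider the first $R$ choices at $t_m$ when the algorithm runs in the base space with the same coins. At most $\Delta/2$ corridors are chosen $x$ or more times. With probability at least $1/2$, corridor $J$ is not among them. This event is independent of $X_q$.
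>
> On this event, the run in the modified state space makes the same first $R$ choices at $t_m$, as far as it gets. The reason is that the only states of the base space that can read the added states lie in $J$, and by Lemma 2 this corridor looks the same from outside in both runs.
>
> If also $X_q\ge x$, then the goal is not reached before the $(R+1)$st choice at $t_m$. Each choice at $t_m$ is preceded by $m$ action executions. The expected number of action executions is therefore at least
> $$\frac12\,P(X_q\ge x)\cdot\frac{\Delta x}2\cdot m\ \ge\ \frac{\Delta mr}{16},$$
> which is the claimed bound. For $e=n$, we have $\Delta=1$. ■

## 8 Summary of the Results

The table shows the best achievable expected number of action executions in the worst Eulerian state space with at most $n$ states and $n^2$ actions, when $n$ is known.

| Class of algorithms | Lower bound | Upper bound |
|---|---|---|
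| blind, deterministic | $\Omega(n^3)$ [Menc *et al.*, 2017] | $O(n^3)$, edge counting |
| blind, randomized | $\Omega(n^3)$, Theorem 2 | $O(n^3)$, edge counting |
| memoryless, randomized, values of $O(\log^2n)$ bits | $\Omega(n^2)$ | $O(n^2\log^2n)$, Theorem 4(a) |
| memoryless, randomized, unrestricted values | $\Omega(n^2)$ | $O(n^2\log n)$, Theorem 4(b) |

Some gaps remain. We do not know whether the logarithmic factors are necessary. For a blind algorithm that is tuned to one length of the line, we have only located the best leading constant between $4/9$ and $1/2$. We do not claim that the exponents of Theorem 5 are tight for sparse state spaces.

## 9 Conclusion

The cubic bounds of [Koenig and Simmons, 1996a] for edge counting and min-LRTA\* in Eulerian state spaces have different causes. Edge counting is limited by the information available to it. No rule for choosing actions from the history of the current state is asymptotically better, even with coin flips. Min-LRTA\*, in contrast, already observes enough to search in nearly quadratic time, and a randomized update rule with small values achieves this. The memory of BETA therefore saves only logarithmic factors in the densest Eulerian state spaces, and polynomial factors in some sparser ones.

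## A The Complexity of Pruned Min-LRTA\*

An action execution is either the *first* execution of that action or a *repetition*. A *trail* is a maximal sequence of consecutive first executions.

Every trail ends where it began, unless it reaches a goal state. This is the observation of [Hierholzer, 1873]. By induction, the unexecuted actions form a Eulerian graph when a trail begins. Whenever the trail enters a state other than its first one, that state therefore still has an unexecuted action.

It follows that the executed actions form a strongly connected graph on the visited states whenever no trail is in progress. Some visited state is then open, since a goal state can be reached but has not been visited.

We call two states *linked* if each can be reached from the other by executed actions. This is an equivalence relation, and linked states remain linked.

For the analysis, we give each state $s$ a set $K(s)$ of actions, initially empty. The first execution of an action $a$ from $s$ to $u$ performs
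$$K(s):=K(s)\cup K(u)\cup\{a\}.$$
By induction, $\sigma(s)$ is either $\top$ or lists exactly the tokens of highest rank among the actions in $K(s)$. It is $\bot$ exactly if $K(s)$ is empty.

**Lemma 4** *If $b\in K(s)$, then $s$ is linked to the state that $b$ leaves.*

> **Proof:** Consider the first execution, from $s$ to $u$, that puts $b$ into $K(s)$. The claim is trivial if $b$ is the executed action. Otherwise $b\in K(u)$, so by induction the state that $b$ leaves can be reached from $u$ and hence from $s$. Conversely, the algorithm executed $b$ earlier and has since walked to $s$. ■

We call a run *good* if all identifiers are different and, after every step, each state with summary $\top$ is linked to the start state.

**Lemma 5** *A run is good with probability at least $1-2/N^2$.*

> **Proof:** First consider a fixed set of independent variables $\rho$. More than $\tau$ of them attain their maximum with probability at most $2^{-\tau}$. To see this, count the variables that exceed $0,1,2,\dots$ in turn. Each variable survives a round with probability $1/2$, and the event requires the count to fall from some $k>\tau$ directly to zero. Given that the count falls from $k$ to at most $\tau$ in a round, it falls to zero with probability $1/\sum_{j\le\tau}\binom kj\le2^{-\tau}$.
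>
> Now condition on the run up to the beginning of a trail. The actions of this trail and all sets $K$ along it are then determined, because the algorithm always takes the first unexecuted action. The tokens of these actions are yet to be drawn.
>
> Each first execution of the trail involves the two sets $K(s)\cup K(u)$ and $K(s)\cup K(u)\cup\{a\}$. Call such a set *fresh* if it contains only actions of the current trail. Call it *crowded* if more than $\tau$ of its actions attain the largest $\rho$ in the set. By the first paragraph, each fresh set is crowded with conditional probability at most $2^{-\tau}$. The trails have total length at most $e$, so the run has a crowded fresh set with probability at most $2e\,2^{-\tau}$.
>
> Some $\rho$ exceeds $\tau$ with probability at most $e\,2^{-\tau}$. Two identifiers coincide with probability at most $e^22^{-\tau}/2$. The three probabilities add up to at most $(3N^2+N^4/2)/N^6\le2/N^2$.
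>
> Suppose that none of the three events occurs. We show by induction that the run is good. Let $\sigma(s)$ become $\top$ in a step from $s$ to $u$. If $\sigma(u)=\top$ before the step, then $u$ is linked to the start state, and hence so is $s$ after the step.
>
> Otherwise one of the two joins overflows. The corresponding set is crowded and therefore not fresh. Thus $K(s)$ now contains an action of an earlier trail. The state that this action leaves is linked to the start state, and by Lemma 4 so is $s$. ■

**Lemma 6** *In a good run, whenever no trail is in progress, an open state can be reached from every visited state by kept actions.*

> **Proof:** Suppose that an action from $s$ to $u$ is dropped. Just before its first execution, either $\sigma(s)=\sigma(u)=\top$, or $K(s)$ and $K(u)$ have an action in common. In the first case, both states are linked to the start state. In the second case, they are linked by Lemma 4.
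>
> In either case, there is a path from $s$ to $u$ that consists of actions executed earlier. By induction on the order of first executions, there is such a path of kept actions. The kept actions thus connect the same pairs of states as the executed actions. ■

The next two lemmas use the telescoping argument from the analysis of min-LRTA\* [Koenig and Simmons, 1996b]. Consider a walk $s_1,\dots,s_{k+1}$ and a function $f$ on the states. Suppose that the $i$th step raises $f(s_i)$ by $I_i\ge0$ and leaves $f$ unchanged elsewhere. Write $f_i$ for the function before the $i$th step. Then $f_{i+1}(s_{i+1})\le f_i(s_{i+1})+I_i$, and so
$$\sum_{i=1}^k\big(f_i(s_i)-f_i(s_{i+1})\big)\ \le\ f_1(s_1)-f_{k+1}(s_{k+1})+\sum_{i=1}^kI_i . \tag{3}$$

**Lemma 7** *In every run, at most $4n(\tau^2+1)$ actions are kept.*

> **Proof:** Let $\Phi=\tau^2+1$. Give $\bot$ height $0$ and $\top$ height $\Phi$. Give a summary with rank $j$ and $b$ identifiers height $(j-1)\tau+b$. A join is at least as high as both of its arguments. If the arguments differ, it is strictly higher than at least one of them.
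>
> Let $f(s)$ be the height of $\sigma(s)$. Consider a first execution from $s$ to $u$ that raises $f(s)$ by $I$. In terms of the heights before the step, the quantity
> $$2I+f(s)-f(u)=2\,(f(s)+I)-f(s)-f(u) \tag{4}$$
> is non-negative. It is at least one if the action is kept. In that case the two summaries either differ, or are both $\bot$, and then the new token makes $I$ positive.
>
> Apply (3) to each trail. The term $f_1(s_1)-f_{k+1}(s_{k+1})$ is at most zero for a closed trail and at most $\Phi$ for the last trail. All increases together are at most $n\Phi$. The sum of (4) over all first executions is therefore at most $3n\Phi+\Phi\le4n\Phi$. ■

**Lemma 8** *In every run, all costs are at most $2N$ and there are at most $4eN$ repetitions. In a good run with $\kappa$ kept actions, there are at most $2n\kappa$ repetitions.*

> **Proof:** By induction, the values $Q$, the costs and $h$ never decrease. The first action of every state is kept and has cost zero when the state ceases to be open. Hence first executions do not change $h$. Since all trails but the last are closed, the repetitions form a single walk.
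>
> Consider a repetition from $s$ to $u$ that raises the cost of its action by $C$. The old cost is $h(s)$ and the new cost is at least $1+h(u)$, so $1\le C+h(s)-h(u)$. The step raises $h(s)$ by at most $C$. Since $h$ is initially zero, (3) shows that the number of repetitions is at most twice the total increase of the costs.
>
> In every run, induction shows that $h(s)\le N+gd(s)$ and that an action with successor $u$ costs at most $N+1+gd(u)$. Here we use that goal states are never left and thus remain open. All costs are therefore at most $N+n\le2N$, which proves the first claim.
>
> For the second claim, let $\delta(s)$ be the length of a shortest path of kept actions from $s$ to an open state. It never decreases over time. Indeed, given such a path and an earlier time, cut the path at its first state that was open at that time. All actions before the cut had already been executed and kept by then.
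>
> Induction now shows that $h(s)\le\delta(s)$, and that $Q(a)\le1+\delta(u)$ for every kept action $a$ with successor $u$. In a good run, Lemma 6 gives $\delta\le n-1$ on all visited states whenever a repetition is chosen. The chosen action thus costs less than $N$, so it is kept, and its new cost is at most $n$. The total increase of the costs is at most $n\kappa$. ■

> **Proof of Theorem 4:** (a) The selection step reads only the values of $s$. The update step reads only the value of the chosen action and the values of its successor state. Each value holds a token, a summary with at most $\tau$ identifiers of $\tau$ bits, and a number that is at most $2N$. This takes $O(\log^2N)$ bits.
>
> There are at most $e$ first executions, so Lemma 8 shows that the algorithm always terminates. By Lemmas 5, 7 and 8, the expected number of action executions is at most
> $$e+8n^2(\tau^2+1)+\frac2{N^2}\cdot4eN=O(n^2\log^2N).$$
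>
> (b) Let $\sigma(s)$ be the set of identifiers of all actions in $K(s)$, with union as the join. Drop an action from $s$ to $u$ if $\sigma(s)$ and $\sigma(u)$ intersect just before its first execution. Call a run good if all identifiers are different. Lemmas 4, 5, 6 and 8 remain valid.
>
> In a good run, use $f(s)=\log_2(1+|K(s)|)$ in the proof of Lemma 7. The quantity (4) is again non-negative. For a kept action, $K(s)$ and $K(u)$ are disjoint. With $v=1+|K(s)|$ and $w=1+|K(u)|$, the quantity (4) then equals
> $$\log_2\frac{(v+w)^2}{vw}\ge2 .$$
> Since $f\le\log_2(1+e)$, at most $2n\log_2(1+e)$ actions are kept. Lemmas 5 and 8 give $O(n^2\log n)$ expected action executions. ■
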